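# A Square-Root Threshold for the Random-Walk Bootstrap Metropolis–Hastings Algorithm in Smooth Nondegenerate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap Metropolis–Hastings (BMH) algorithm of Liang, Kim and Song averages the log-likelihoods of $k$ bootstrap samples of size $m$, drawn from $n$ observations. Its convergence theorem requires $m/k\to0$, and the regime $m/k\to\infty$ was left open. We settle this question for smooth models of fixed dimension on a compact convex parameter space, with sub-exponential scores and an expected log-likelihood whose stationary points are interior and nondegenerate. The proposal is a random walk with steps of order $m^{-1/2}$ that are bounded or have sufficiently light Gaussian tails. For large $n$, and $m,k$ above fixed constants, the log-ratio of the BMH stationary density to the tempered posterior density is $O(\sqrt m/k)$, uniformly on the parameter space. Nothing is assumed about the mixing time, which can be exponential in $m$. A correctly specified bimodal model attains this rate, so $k/\sqrt m\to\infty$ is the exact condition for validity throughout the class. If the global maximizer is unique, the total variation error is $O(1/k)$, with no relation required between $k$ and $m$.

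**Keywords:** Bootstrap; Detailed Balance; Markov Chain Monte Carlo; Metastability; Subsampling

## 1 Introduction

A Metropolis–Hastings (MH) step evaluates the likelihood of every observation, which is expensive when the dataset is large. Subsampling lowers this cost, but it usually changes the stationary distribution. The basic question for any subsampling scheme is therefore how much data a step must read.

In the BMH algorithm of Liang, Kim and Song (2016), a step reads $k$ bootstrap samples of size $m$ and uses their average log-likelihood. The size $m$ sets the temperature of the target, and $k$ controls the noise. Theorem 2 of that paper states convergence in total variation, without a rate, when $m$ has order $n^\gamma$ with $\gamma<1/2$ and $k$ has order $n^{\gamma+\epsilon}$. The authors suggest that the algorithm may also be valid when $m/k\to\infty$, and leave this open.

We answer the question for random-walk proposals and smooth nondegenerate models, as specified in conditions (A)–(D) below. These conditions are more restrictive than those of Liang et al., but they allow any finite number of modes. For $m$ and $k$ above fixed constants, we obtain three results.

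- The stationary density is within a factor $\exp(\pm C\sqrt m/k)$ of the tempered posterior density at every point (Theorem 2). The exponent $\gamma+\epsilon$ can thus be lowered to $\gamma/2+\epsilon$.
- If the expected log-likelihood has a unique global maximizer, $k\to\infty$ suffices. The total variation error is $O(1/k)$, and this order is exact when the score there has nonzero covariance and $m\le n/2$ (Theorem 3).
- Without uniqueness, $\sqrt m$ cannot be improved. In a correctly specified model with two modes, BMH is valid only if $k/\sqrt m\to\infty$ (Theorem 4).

The reason for the rate is that one step violates detailed balance by $O(1/k)$, while a successful passage between modes takes $O(\sqrt m)$ steps. We show that the exponentially long wait before such a passage does not contribute to the error.

Several lines of earlier work bear on the problem. General perturbation bounds (Alquier et al., 2016; Johndrow and Mattingly, 2017; Rudolf and Schweizer, 2018; Negrea and Rosenthal, 2021) multiply a one-step error by a convergence time of the exact chain. Here the one-step error has order $k^{-1/2}$, and a second local mode makes the convergence time exponential in $m$. Bounds on relative errors are known for finite chains (O'Cinneide, 1993; Thiede et al., 2015). The closest to our approach is that of Maes and Netočný (2013), which takes the largest accumulated violation of detailed balance over all self-avoiding paths. On a $d$-dimensional grid of mesh $m^{-1/2}$, such a path can have order $m^{d/2}$ steps. Our Theorem 1 works on a continuous space and leads to $\sqrt m$ in every fixed dimension.

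Li and Wong (2017) and Wu et al. (2022) study a different, reversible chain, which keeps the subsample in its state. In our notation, the guarantee of Wu et al. requires $k$ to grow faster than $m$. Zhao and Tang (2026) obtain much better rates for that chain, using control variates centred near a unique optimum. Exact subsampling methods (Cornish et al., 2019; Zhang et al., 2020) need computable bounds on the individual log-likelihood terms. BMH uses neither a reference point nor such bounds.

Our proofs borrow the splitting technique of Nummelin (1978), the reactive trajectories of transition path theory (E and Vanden-Eijnden, 2006), and the reparametrization of the energy used with Łojasiewicz inequalities (Kurdyka, 1998). That unbiased noise perturbs detailed balance through its variance is the idea behind the penalty method of Ceperley and Dewing (1999).

Section 2 recalls the algorithm. Section 3 gives the convergence results, Section 4 the bimodal example, and Section 5 a discussion. The longer proofs are in the Supplementary Material at the end.

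## 2 The Bootstrap Metropolis–Hastings Algorithm

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$. Let $f(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be a model, which may be misspecified. Write $\ell_i(\theta)=\log f(X_i|\theta)$ and $\ell(\theta)=\log f(X|\theta)$. Given a prior $\pi_m$, define

$$
V=-\frac1n\sum_{i=1}^n\ell_i-\frac1m\log\pi_m,\qquad U=-E\ell,\qquad
\pi_{m,n}\propto e^{-mV},\qquad \tilde\pi_m\propto\pi_me^{-mU}.
$$

The tempered posterior $\pi_{m,n}$ uses the likelihood raised to the power $m/n$. Its population version $\tilde\pi_m$ is the target in Liang et al. (2016). Put $h=m^{-1/2}$ and let $q$ be a symmetric density on $\mathbb R^d$.

**Algorithm 1**

1. Draw $z\sim q$ and set $\vartheta=\theta_t+hz$. If $\vartheta\notin\Theta$, set $\theta_{t+1}=\theta_t$ and end the iteration.
2. Draw $k$ independent samples of size $m$ from the data, either without replacement ($\binom nm$-bootstrapping) or with replacement ($m/n$-bootstrapping). Let $l$ be the average of their log-likelihoods.
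3. Set $\theta_{t+1}=\vartheta$ with probability $\min\{1,e^{l(\vartheta)-l(\theta_t)}\pi_m(\vartheta)/\pi_m(\theta_t)\}$, and $\theta_{t+1}=\theta_t$ otherwise.

From now on $x,y$ denote points of $\Theta$, and $E_*$ is expectation over the resampling given the data. The log-ratio in step 3 for a move from $x$ to $y$ equals $\Delta+\xi$, where $\Delta=m\{V(x)-V(y)\}$ and $E_*\xi=0$. Both terms change sign when $x$ and $y$ are exchanged. The BMH kernel $P$ moves from $x$ with density

$$
p(x,y)=q_h(y-x)\,\alpha(x,y),\qquad \alpha(x,y)=E_*\min(1,e^{\Delta+\xi}),
$$

where $q_h(z)=h^{-d}q(z/h)$, and otherwise stays at $x$.

We use the following conventions.

- All results cover both bootstrapping schemes.
- The positive constants $c,C,m_0,k_0$ depend only on the model, the law of $X$, the bounds on the prior, and $q$. Their values may change between occurrences.
- A statement holds *eventually* if, almost surely, it holds for all sufficiently large $n$, all $m_0\le m\le n$ and all $k\ge k_0$.
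- We write $\pi$ for $\pi_{m,n}$, $\|\mu-\nu\|=\sup_H|\mu(H)-\nu(H)|$, and $\Delta_-=\max(-\Delta,0)$.

## 3 Convergence of the Bootstrap Metropolis–Hastings Algorithm

We first bound the violation of detailed balance in one step. We then show how such violations accumulate in a general chain, and apply the result to BMH.

### 3.1 Approximate Detailed Balance

We assume the following.

**(A)** $\Theta$ is compact and convex with nonempty interior. The function $\ell$ is almost surely $C^2$ near $\Theta$, each $\ell(\theta)$ is integrable, and for some $s>0$,
$$
E\exp\big(s\sup_\Theta|\nabla\ell|\big)<\infty,\qquad E\sup_\Theta\|\nabla^2\ell\|^2<\infty .
$$
The functions $\log\pi_m$ are $C^2$, with first and second derivatives bounded uniformly in $m$.

**(B)** For some $q_0,q_1,r,a>0$, we have $q(z)\ge q_0$ when $|z|\le r$, and $q(z)\le q_1e^{-a|z|^2}$ for all $z$.

Lemma 1 shows that the noise is small over short distances, because the same samples are used at both points.

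**Lemma 1:** Under (A), eventually, for all $x,y\in\Theta$ and $|t||x-y|\le sk/2$,

$$
\log E_*e^{t\xi}\le Ct^2m|x-y|^2/k,\qquad E_*\xi^4\le C\big(m|x-y|^2/k\big)^2. \tag{1}
$$

**Proof:** Let $L_i=\sup_\Theta|\nabla\ell_i|$, with average $\bar L$. Let $w_i$ be $\ell_i(y)-\ell_i(x)$ minus its average over $i$. Then $|w_i|\le|x-y|(L_i+\bar L)$, so

$$
\frac1n\sum_ie^{tw_i/k}\le1+\frac{t^2|x-y|^2}{2k^2}\cdot\frac1n\sum_i(L_i+\bar L)^2e^{s(L_i+\bar L)/2}.
$$

The last average is eventually bounded, by the strong law. With replacement, $E_*e^{t\xi}$ is the $mk$-th power of the left side. Sampling without replacement does not increase the expectation of a continuous convex function of the sample sum (Hoeffding, 1963, Theorem 4). This proves the first bound for both schemes. Taking $t=\pm\sqrt{k/m}/|x-y|$ gives the second. ∎

Define the probability fluxes of BMH and of exact MH, and a cost for each move, by

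$$
F(x,y)=\pi(x)p(x,y),\qquad F_0(x,y)=\min\{\pi(x),\pi(y)\}\,q_h(y-x),\qquad \kappa(x,y)=1+m|x-y|^2 .
$$

Lemma 2 shows that $F$ is symmetric up to order $1/k$, although the noise has order $k^{-1/2}$.

**Lemma 2:** Under (A) and (B), eventually, with $\delta=C/k$,

$$
F(x,y)\le e^{\delta\kappa(x,y)}F(y,x),\qquad F\le e^{\delta\kappa}F_0,\qquad F\ge F_0/2\ \text{ on }\{|x-y|\le rh\}. \tag{2}
$$

Moreover, $P$ has a unique stationary distribution $\hat\pi$, and $\sup_x\|P^t(x,\cdot)-\hat\pi\|\to0$ as $t\to\infty$.

**Proof:** By (1), $E_*e^\xi\le e^{\delta\kappa}$. An increasing and a decreasing function of $\xi$ have nonpositive covariance. Hence

$$
\alpha(x,y)=e^\Delta E_*\big[e^\xi\min(1,e^{-\Delta-\xi})\big]\le e^\Delta\,(E_*e^\xi)\,\alpha(y,x),
$$

which is the first inequality. The second follows from $\alpha\le\min(1,e^\Delta E_*e^\xi)$. The third follows from $\alpha\ge\min(1,e^\Delta)(1-E_*|\xi|)$ and (1).

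For fixed $m,n$, the density $p$ is bounded below on $\{|x-y|\le rh\}$. Cover $\Theta$ by finitely many balls of radius $rh/4$ centred in $\Theta$, and chain through them. This shows that some $P^t(x,\cdot)$ dominates a positive multiple of Lebesgue measure on $\Theta$, uniformly in $x$. Doeblin's theorem gives the last assertion. ∎

### 3.2 A Perturbation Bound for Metastable Chains

In this subsection $\pi$ is any positive probability density on $\Theta$, and $\kappa\ge1$ is any symmetric cost. The kernel $P$ moves with a density $p$ or stays in place, and $F(x,y)=\pi(x)p(x,y)$. We assume that some power of $P$ dominates a positive multiple of Lebesgue measure, and write $\hat\pi$ for the stationary distribution. Suppose that:

**(H1)** $F(x,y)\le e^{\delta\kappa(x,y)}F(y,x)$.

**(H2)** There are $\beta>0$ and disjoint sets $\Omega_1,\dots,\Omega_N$ of positive volume such that $p(x,y)\ge2\beta\nu_j(y)$ for $x\in\Omega_j$. Here $\nu_j$ is the density of $\pi$ conditioned on $\Omega_j$.

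Adjoin $N$ new states $1,\dots,N$, called atoms. Define a kernel $K$ on the enlarged space whose part from $\Theta$ to $\Theta$ is

$$
K_0(x,dy)=P(x,dy)-\beta\sum_j1_{\Omega_j}(x)\nu_j(y)\,dy,
$$

and whose other parts are $K(x,\{j\})=\beta1_{\Omega_j}(x)$ and $K(j,dy)=\nu_j(y)\,dy$. Watched only on $\Theta$, this chain has kernel $P$. Extend $\pi$ to a finite measure by $\pi(\{j\})=\beta\pi(\Omega_j)$, and put $\kappa=1$ on pairs containing an atom.

The flux removed from $F$ is symmetric and at most $F/2$. Since $1+2(e^t-1)\le e^{2t}$, (H1) gives

$$
\pi(dx)K(x,dy)=e^{\sigma(x,y)}\pi(dy)K(y,dx),\qquad|\sigma|\le2\delta\kappa. \tag{3}
$$

The function $\sigma$ is antisymmetric, and it vanishes on the diagonal and on pairs containing an atom.

Let $(Y_t)$ have kernel $K$, with law $\mathbb P_x$ when started at $x$. Let $\tau\ge0$ be its first time at an atom, and put

$$
J=Y_\tau,\qquad T=\sum_{t<\tau}\kappa(Y_t,Y_{t+1}),\qquad S=\sum_{t<\tau}\sigma(Y_t,Y_{t+1}).
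$$

We need two more hypotheses, with $0<\lambda\le1$ and $M\ge32/\lambda$.

**(H3)** $\mathbb E_xe^{\lambda T}\le M$ for all $x\in\Theta$.

**(H4)** $\iint_{H^c\times H}e^{\lambda\kappa}F\le M\iint_{H^c\times H}F$ for every measurable $H\subset\Theta$.

Hypothesis (H3) concerns the cost of reaching *some* atom. Travel between atoms may be arbitrarily slow.

**Theorem 1:** Assume (H1)–(H4) and $\delta\le\lambda/4$. Put $u_j=\hat\pi(\Omega_j)/\pi(\Omega_j)$. Then $\rho=d\hat\pi/d\pi$ is given by

$$
\rho(x)=\mathbb E_x\big[u_Je^{-S}\big], \tag{4}
$$

and
$$
\sup_\Theta|\log\rho|\le40N\delta\lambda^{-1}\log M .
$$

The proof is in Section S1.

### 3.3 The Stationary Distribution of BMH

To apply Theorem 1 we need a condition on the shape of $U$. For the sharp rate we also need one on the proposal tails.

**(C)** If $\theta\in\Theta$ satisfies $\langle\nabla U(\theta),\vartheta-\theta\rangle\ge0$ for all $\vartheta\in\Theta$, then $\theta$ is an interior point and $\nabla^2U(\theta)$ is invertible.

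**(D)** The constant $a$ in (B) can be chosen so that $\nabla^2U+8aI$ is positive definite on $\Theta$.

We call the points in (C) stationary. They form a closed set of isolated points, so there are finitely many. Condition (D) is automatic if $q$ satisfies (B) and has bounded support. For $q=N(0,b^2I)$, it says that all eigenvalues of $\nabla^2U$ exceed $-4/b^2$.

Lemma 3 provides downhill moves away from the stationary points.

**Lemma 3:** Under (A)–(C), eventually $V$ has critical points $z_i$, one within any prescribed distance of each stationary point of $U$, and $|V(x)-V(z_i)|\le C|x-z_i|^2$ on $\Theta$. Put $\zeta(x)=\min_i|x-z_i|$. There are constants $R_0\ge1$ and $c_1>0$ such that, whenever $\zeta(x)\ge R_0h$, the set

$$
G(x)=\{y\in\Theta:\ |y-x|\le rh,\ \ V(y)\le V(x)-c_1h\zeta(x)\}
$$

has volume at least $c_1h^d$.

Lemma 4 uses these moves to verify the hypotheses of Theorem 1.

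**Lemma 4:** Under (A)–(C), the BMH kernel eventually satisfies (H2)–(H4), with $N,\beta,\lambda$ constant and $M=e^{Cm}$. If (D) also holds, one may take $M=e^{C\sqrt m}$. The sets $\Omega_j$ are cubes with side of order $h$, at distance $O(h)$ from the points $z_i$.

These lemmas are proved in Sections S2 and S3. We can now state the main result.

**Theorem 2:** Assume (A)–(D). Eventually, the law of the BMH chain converges in total variation, from every starting point, to a distribution $\hat\pi$ satisfying

$$
\sup_{\theta\in\Theta}\left|\log\frac{\hat\pi(\theta)}{\pi_{m,n}(\theta)}\right|\le\frac{C\sqrt m}{k}. \tag{5}
$$

In particular $\|\hat\pi-\pi_{m,n}\|\le C\sqrt m/k$. Without (D), the same statements hold with $Cm/k$ on the right.

**Proof:** Lemma 2 gives convergence and (H1) with $\delta=C/k$, and Lemma 4 gives (H2)–(H4). Choose $k_0$ so that $\delta\le\lambda/4$, and apply Theorem 1. Finally, $\rho\ge e^{-\varepsilon}$ implies $\|\hat\pi-\pi\|\le\varepsilon$. ∎

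Since (5) is multiplicative, it also controls the relative error in the probability of a secondary mode, however small that probability is.

### 3.4 Bayesian Inference

When one mode carries almost all of the mass, errors in the weights of the other modes have little effect on total variation. Theorem 3 gives the exact order in this case. It allows other local modes and does not need (D).

**Theorem 3:** Assume (A)–(C), and that $U$ has a unique global minimizer $\theta_*$. Then eventually
$$
\|\hat\pi-\pi_{m,n}\|\le C/k .
$$
If in addition $\Sigma=\operatorname{Cov}\{\nabla\ell(\theta_*)\}\ne0$, then eventually $\|\hat\pi-\pi_{m,n}\|\ge c/k$ whenever $m\le n/2$.

The proof is in Section S4. Under the assumptions of Theorem 3, let $z_1$ be the critical point of $V$ near $\theta_*$. The matrix $\nabla^2U(\theta_*)$ is positive definite, and the first two derivatives of $V$ are uniformly close to those of $U$. Hence, eventually,

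$$
c|x-z_1|^2\le V(x)-V(z_1)\le C|x-z_1|^2\qquad(x\in\Theta). \tag{6}
$$

We now pass to the target used by Liang et al. (2016).

**Corollary 1:** Let $n\to\infty$ with $m_0\le m\le n$ and $k\ge k_0$, and put
$$
e_n=\lim_{t\to\infty}\sup_{\theta_0\in\Theta}\|P^t(\theta_0,\cdot)-\tilde\pi_m\| .
$$

(i) Under (A)–(D), $e_n=O_P(\sqrt m/k+m/\sqrt n)$.

(ii) Under (A)–(C), if $U$ has a unique global minimizer, $e_n=O_P(1/k+\sqrt{m/n})$.

**Proof:** Let $\varepsilon_n=\sup_\Theta|n^{-1}\sum_i\nabla\ell_i+\nabla U|$. A square-integrable class that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Example 19.7). Thus $\varepsilon_n=O_P(n^{-1/2})$.

We have $\tilde\pi_m\propto e^\phi\pi$ with $|\nabla\phi|\le m\varepsilon_n$. So $\|\tilde\pi_m-\pi\|\le Cm\varepsilon_n$, and Theorem 2 gives (i).

For (ii), normalize $\phi(z_1)=0$. By (6), $\sqrt m|x-z_1|$ has uniformly Gaussian tails under $\pi$. Therefore $\int|e^\phi-1|\,d\pi\le C\sqrt m\,\varepsilon_n$ when $\sqrt m\,\varepsilon_n\le1$. It follows that $\|\tilde\pi_m-\pi\|\le C\sqrt m\,\varepsilon_n$, and Theorem 3 applies. ∎

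In case (ii), BMH is valid whenever $k\to\infty$ and $m=o(n)$, however quickly $m/k$ grows.

## 4 A Bimodal Example

This section shows that (5) is sharp. The example has two equally weighted modes, with bootstrap noise on only one side of the barrier between them. The noise helps the chain climb out on that side, as in Landauer's (1975) blowtorch effect.

Let $\Theta=[-2,2]$, with the uniform prior, and let $U_0(\theta)=(\theta^2-1)^2$. Let $g\not\equiv0$ be smooth and supported in $[-0.6,-0.4]$, with $|g'|\le1/2$. Define a model on $\{-1,0,1\}$ by

$$
f(\pm1|\theta)=\tfrac12e^{-U_0(\theta)\pm g(\theta)},\qquad f(0|\theta)=1-e^{-U_0(\theta)}\cosh g(\theta).
$$

These are probabilities, because $U_0>0.4$ and $|g|\le0.05$ on the support of $g$. Let $X=\pm1$ with equal probabilities, which is the model distribution at both $\theta=-1$ and $\theta=1$. Then $U=U_0+\log2$, and $V=U_0-\bar Xg$ up to a constant. Take any $q$ that satisfies (B) and has bounded support. Conditions (A)–(D) all hold.

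**Theorem 4:** In this model, eventually, whenever $k\le m\le n/2$,

$$
\sup_\Theta\left|\log\frac{\hat\pi}{\pi_{m,n}}\right|\ge\frac{c\sqrt m}{k},\qquad
\|\hat\pi-\pi_{m,n}\|\ge c\min\Big(1,\frac{\sqrt m}{k}\Big).
$$

The second bound also holds with $\tilde\pi_m$ in place of $\pi_{m,n}$. Consequently, if $m\to\infty$, $m\le n/2$ and $k\ge k_0$, the total variation error for either target tends to zero if and only if $k/\sqrt m\to\infty$.

**Proof:** *One step.* If $g(x)=g(y)$, then $\xi=0$ and $\sigma(x,y)=0$. This covers all moves inside the sets $\Omega_j$, which lie near $-1$, $0$ and $1$.

Now let $x<y$ be a possible move with $g(x)\ne g(y)$. Both points lie in $[-0.7,-0.3]$. There $U_0'\ge1$, so $V'\ge1/2$ and every $\ell_i$ is decreasing. Thus $\alpha(y,x)=1$ and $\alpha(x,y)=e^\Delta E_*e^\xi$, which gives $\sigma(x,y)=\log E_*e^\xi$.

Put $v=(m/k)\{g(y)-g(x)\}^2\le C/k$. Hoeffding's bound for bounded variables gives $E_*e^{t\xi}\le e^{t^2v/2}$, and hence $E_*|\xi|^3\le Cv^{3/2}$. Also $E_*\xi^2\ge v/4$, since $m\le n/2$ and eventually $\bar X^2\le1/2$. Using $e^t\ge1+t+t^2/2+t^3/6$, we obtain

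$$
v/10\le\sigma(x,y)\le v/2. \tag{7}
$$

*One descent.* Start $(Y_t)$ at $x\in[-0.35,-0.3]$, and put $t_0=\lceil C_1\sqrt m\rceil$. By Lemma 4, $\mathbb P_x(\tau>t_0)\le e^{-\sqrt m}$ for large $C_1$. Set $\Delta_-=0$ for a step into an atom. By (2), each step has conditional expectation $\mathbb E\,e^{\Delta_-/2}\le3$. Markov's inequality then shows that, for large $C_2$, the event

$$
\tau\le t_0,\qquad\sum_{t<\tau}\Delta_-(Y_t,Y_{t+1})\le C_2\sqrt m
$$

has probability at least $1-2e^{-\sqrt m}$.

On this event the increases of $V$ sum to at most $C_2h$. Since $U_0(x)<0.83$ and $U_0>0.92$ on $[-0.2,0.2]$, the path stays to the left of $-0.2$. It therefore ends at an atom near $-1$, after crossing the support of $g$.

The absolute increments of $g$ over rightward steps sum to at most $C_2h$, because $|g'|\le V'$ where they occur. Those over leftward steps consequently sum to at least $c$. By Cauchy–Schwarz, the squares of the latter sum to at least $c^2/t_0$. Now (7) gives

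$$
-S\ge\frac mk\Big(\frac{c^2}{10t_0}-\frac{C_2^2}{2m}\Big)\ge\frac{c'\sqrt m}{k}.
$$

Let $u_*$ be the smallest $u_j$ among the atoms near $-1$, and let $\Omega_*$ be the corresponding cube. Since $k\le m$, (4) yields

$$
\rho(x)\ge u_*(1-2e^{-\sqrt m})e^{c'\sqrt m/k}\ge u_*e^{\omega},\qquad\omega=\frac{c'\sqrt m}{2k}. \tag{8}
$$

*The other mode.* Put $\rho(j)=u_j$. Then $\rho(x)=\int K(x,dy)e^{-\sigma(x,y)}\rho(y)$ at every state, by (4) on $\Theta$ and by the definition of $u_j$ at the atoms. Started in $[0,2]$, the process $\rho(Y_t)$ is thus a bounded martingale until $Y_t$ enters $[-2,-0.3]$. It does so almost surely, at a point of $[-0.35,-0.3]$. Hence $\rho\ge u_*e^\omega$ on $[0,2]$.

The $\pi$-average of $\rho$ over $\Omega_*$ is $u_*$. So $\log\rho$ has oscillation at least $\omega$, which is the first bound. Both $\Omega_*$ and $[0,2]$ have $\pi$-probability at least $c$. Testing on $\Omega_*$ if $u_*\le e^{-\omega/2}$, and on $[0,2]$ otherwise, gives $\|\hat\pi-\pi\|\ge c(1-e^{-\omega/2})$.

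Finally, $\pi$ and $\tilde\pi_m$ are proportional off the support of $g$, and both give that support mass at most $e^{-cm}$. So their distance is exponentially small. The "if" part follows from Theorem 2. ∎

## 5 Discussion

A BMH step reads $mk$ observations. The original theorem asks for more than $m^2$. Under (A)–(D), any number growing faster than $m^{3/2}$ suffices, and order $m^{3/2}$ can fail. Steps of sublinear cost can therefore target $\pi_{m,n}$ whenever $m=o(n^{2/3})$. With a unique global mode they can do so whenever $m=o(n)$.

These results concern the stationary distribution. In a multimodal problem BMH may, like exact MH, take exponentially long to reach it. Our constants depend on the dimension, and (C) excludes singular models such as overparametrized neural networks. We have not treated the reuse of bootstrap samples over several iterations, and we have not determined whether the bound $Cm/k$ is attained when (D) fails.

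## Supplementary Material

### S1 Proof of Theorem 1

Put $T_0=\lambda^{-1}\log M$. By (H3) and Jensen's inequality, $\mathbb E_xT\le T_0$ and $\mathbb E_xe^{2\delta T}\le e^{2\delta T_0}$.

*Step 1: the representation.* Stationarity reads $\hat\pi=\hat\pi K_0+\sum_ju_j\pi(\{j\})\nu_j$. Since $T\ge\tau$, (H3) gives $K_0^t1\to0$ uniformly. Iterating,

$$
\hat\pi=\sum_ju_j\pi(\{j\})\sum_{t\ge0}\nu_jK_0^t. \tag{9}
$$

Each term integrates over paths that leave an atom and then remain in $\Theta$. Reversing these paths by (3) gives (4). Therefore

$$
e^{-2\delta T_0}\min_ju_j\le\rho\le e^{2\delta T_0}\max_ju_j. \tag{10}
$$

*Step 2: balance between groups of atoms.* An excursion is a path from an atom to the next atom visited. Define $T$ and $S$ on an excursion by summing over all its steps. Let $\mu_{ij}$ be $\pi(\{i\})$ times the law of the excursion from $i$, restricted to those that end at $j$. Write $|\mu_{ij}|$ for its mass.

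Integrating $K(\cdot,\{j\})$ against (9) gives

$$
\sum_iu_i|\mu_{ij}|=u_j\pi(\{j\})=\sum_iu_j|\mu_{ji}|.
$$

Split the atoms into two nonempty groups $A$ and $B$. Put $\mu_{AB}=\sum_{i\in A,j\in B}\mu_{ij}$, and define $\mu_{BA}$ likewise. Both masses are positive, as are all the $u_j$, by the domination assumption on $P$. Summing the last display over $j\in B$ and cancelling the terms with $i\in B$, we get

$$
|\mu_{AB}|\min_Au\le|\mu_{BA}|\max_Bu .
$$

Let $L<\infty$ be the mean of $T$ under $\mu_{BA}/|\mu_{BA}|$. Path reversal and Jensen's inequality give
$$
|\mu_{AB}|=\int e^{-S}d\mu_{BA}\ge|\mu_{BA}|e^{-2\delta L}.
$$
Hence

$$
\min_Au\le e^{2\delta L}\max_Bu. \tag{11}
$$

*Step 3: successful passages are short.* The event that an excursion leads from $B$ to $A$ may be extremely rare, so (H3) does not bound $L$ directly. Let
$$
H=\{x:\mathbb P_x(J\in A)\ge1/2\}
$$
in the enlarged space. It contains $A$ and is disjoint from $B$. Let $\mathcal N$ count the steps of an excursion from $H^c$ into $H$. Under $\mu_{BA}$ we have $1\le\mathcal N\le T$.

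Cut the excursion at one such step, and reverse the part before it by (3). For $0\le b\le\lambda/2$ this gives

$$
\int\mathcal Ne^{bT}d\mu_{BA}=\iint_{H^c\times H}\pi(dx)K(x,dy)\,e^{b\kappa(x,y)}\,
\mathbb E_x[e^{bT-S};J\in B]\;\mathbb E_y[e^{bT};J\in A]. \tag{12}
$$

Write $\Phi=\iint_{H^c\times H}\pi(dx)K(x,dy)$. For $x\notin H$ we have $\mathbb P_x(J\in B)\ge1/2$, so $\mathbb E_x[T\mid J\in B]\le2T_0$. By Jensen's inequality,
$$
\mathbb E_x[e^{-S};J\in B]\ge\tfrac12e^{-4\delta T_0}\ge\frac1{2M}.
$$
Taking $b=0$ in (12) gives $|\mu_{BA}|L\ge\Phi/(4M)$.

Now take $b=\lambda/2$. Both expectations in (12) are at most $M$, because $b+2\delta\le\lambda$. Off the diagonal of $\Theta\times\Theta$ the flux of $K$ lies between $F/2$ and $F$, and $\kappa=1$ on pairs containing an atom. So (H4) bounds the remaining integral by $2M\Phi$. With Jensen's inequality,

$$
|\mu_{BA}|e^{\lambda L/2}\le2M^3\Phi\le8M^4|\mu_{BA}|L.
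$$

The possibly tiny mass $|\mu_{BA}|$ cancels. Since $L\le(4/\lambda)e^{\lambda L/4}$, we get $e^{\lambda L/4}\le32M^4/\lambda\le M^5$. Thus $L\le20T_0$.

*Step 4: conclusion.* Order the $u_j$, and apply (11) with $A$ consisting of the $i$ largest, for $i=1,\dots,N-1$. Consecutive values differ by a factor of at most $e^{40\delta T_0}$. By (10), the oscillation of $\log\rho$ is at most $40(N-1)\delta T_0+4\delta T_0$. Since $\int_\Theta\rho\,d\pi=1$, this also bounds $\sup|\log\rho|$. ∎

### S2 Proof of Lemma 3

By (A) and the uniform law of large numbers, $\nabla V-\nabla U$ and $\nabla^2V-\nabla^2U$ are eventually smaller than any prescribed constant, uniformly on $\Theta$. In particular $\nabla V$ and $\nabla^2V$ are bounded.

By (C) and the inverse function theorem, there is $\varepsilon>0$ with the following properties. The balls of radius $2\varepsilon$ about the stationary points of $U$ are disjoint and lie in $\Theta$. The $i$-th ball contains a zero $z_i$ of $\nabla V$, as close to its centre as we prescribe, and $|\nabla V(x)|\ge c|x-z_i|$ on that ball. Taylor's formula gives the quadratic bound.

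Suppose $x$ is within $\varepsilon$ of a centre. The points $y$ with $|y-x|\le rh$ and $\langle\nabla V(x),y-x\rangle\le-rh|\nabla V(x)|/2$ fill a volume of at least $ch^d$. They satisfy $V(y)-V(x)\le-ch\zeta(x)+Ch^2$, which suffices when $R_0$ is large.

For any other $x$, compactness and (C) give $w\in\Theta$ with $\langle\nabla V(x),w-x\rangle\le-2c$. For a small constant $c'$, every $w'$ in $w+c'(\Theta-w)\subset\Theta$ then has $\langle\nabla V(x),w'-x\rangle\le-c$. Put $t=rh/\operatorname{diam}\Theta$. The points $y=x+t(w'-x)$ lie in $\Theta$, are within $rh$ of $x$, and fill a volume of order $h^d$. They satisfy $V(y)-V(x)\le-ct+Ct^2$. As $\zeta$ is bounded, the claim follows. ∎

### S3 Proof of Lemma 4

Take $k_0$ so large that $\delta\le a/4$ and $\int q(z)e^{\delta(1+|z|^2)}dz\le2$. Let $R\ge R_0$ be a constant to be fixed below. Let $Z_i$ be the cube of side $2Rh$ centred at $z_i$, and put $Z=\bigcup_iZ_i$. Divide these cubes into a fixed number of congruent cubes $\Omega_j$ of diameter at most $rh$.

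*Proof of (H2).* On $Z_i$ the oscillation of $mV$ is at most $CR^2$. For $x,y\in\Omega_j$, (2) gives $p(x,y)\ge\frac12q_0h^{-d}e^{-CR^2}$, while $\nu_j(y)\le e^{CR^2}/\operatorname{vol}(\Omega_j)$. So (H2) holds with a constant $\beta=\beta(R)$.

*Proof of (H3).* Define

$$
W(x)=\frac1h\int_{\min V}^{V(x)}\frac{dv}{\max\{Rh,\ \min_i|v-V(z_i)|^{1/2}\}}.
$$

The square-root singularities are integrable, so $0\le W\le C\sqrt m$. The integrand is at most $1/(Rh)$, so every move satisfies

$$
W(y)-W(x)\le\Delta_-/R. \tag{13}
$$

If $x\notin Z$, then $\zeta(x)\ge Rh$. For $v$ between $V(x)-c_1h\zeta(x)$ and $V(x)$, the denominator is then at most $C\zeta(x)$, by Lemma 3. Hence $W(y)\le W(x)-c_2$ for $y\in G(x)$, where $c_2>0$ does not depend on $R$.

Let $\Gamma=e^{\eta W}$ with $0<\eta\le1$, and consider $P\Gamma(x)/\Gamma(x)-1$. By convexity, $e^{-t}(e^{\eta t/R}-1)\le\eta/R$ for $t\ge0$. So (2) and (13) show that uphill moves contribute at most $2\eta/R$. Other moves contribute at most zero.

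For $x\notin Z$, a move into $G(x)$ has probability at least $q_0c_1/2$. Such moves contribute at most $-c_3\eta$, where $c_3=q_0c_1(1-e^{-c_2})/2$. Fix $R=\max(R_0,4/c_3)$. Then $K_0\Gamma\le(1-c_3\eta/2)\Gamma$ outside $Z$.

On each $Z_i$ the oscillation of $W$ is at most $CR$. Hence, on $Z$,
$$
K_0\Gamma\le(1+2\eta/R-\beta e^{-CR})\,\Gamma .
$$
Fixing $\eta$ small, we obtain $K_0\Gamma\le(1-2\varepsilon)\Gamma$ on all of $\Theta$, for a constant $\varepsilon>0$.

Let $K_\lambda(x,dy)=e^{\lambda\kappa(x,y)}K_0(x,dy)$. By (2) and (13), $\alpha(x,y)\Gamma(y)\le e^{\delta\kappa}\Gamma(x)$. The Gaussian bound in (B) therefore gives $K_\lambda\Gamma-K_0\Gamma\le C\lambda\Gamma$ for $\lambda\le\min(1,a/4)$. For every sufficiently small constant $\lambda$ we have $K_\lambda\Gamma\le(1-\varepsilon)\Gamma$, and so

$$
\mathbb E_xe^{\lambda T}=\beta e^\lambda\sum_{t\ge0}K_\lambda^t1_Z(x)\le e\,\varepsilon^{-1}\Gamma(x)\le e^{C\sqrt m}.
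$$

*Proof of (H4).* Since $\kappa\le Cm$, the value $M=e^{Cm}$ always works.

Under (D), choose $0<a'<a$ such that $\nabla^2U+8a'I$ is positive definite on $\Theta$. Eventually the same holds for $V$. On the segment from $x$ to $y$ we then have

$$
V\le\max\{V(x),V(y)\}+a'|x-y|^2.
$$

Arrange that $\lambda+\delta\le(a-a')/2$. If $(j-1)rh<|x-y|\le jrh$, divide the segment into $j$ equal parts, with endpoints $x_0,\dots,x_j$. By (B) and (2), for every $i<j$,

$$
e^{\lambda\kappa}F(x,y)\le Ch^{-d}e^{-(a-a')m|x-y|^2/2}\min\{\pi(x_i),\pi(x_{i+1})\}\le Ce^{-c(j-1)^2}F(x_i,x_{i+1}).
$$

If $x\notin H$ and $y\in H$, then $x_i\notin H$ and $x_{i+1}\in H$ for some $i$. The linear map $(x,y)\mapsto(x_i,x_{i+1})$ has determinant $j^{-d}$. Summing over $i$ and $j$,

$$
\iint_{H^c\times H}e^{\lambda\kappa}F\le C\sum_{j\ge1}j^{d+1}e^{-c(j-1)^2}\iint_{H^c\times H}F.
$$

The series converges, so $M=e^{C\sqrt m}$ serves in both (H3) and (H4). ∎

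### S4 Proof of Theorem 3

Put $\sigma_0(x,y)=\log\{F(x,y)/F(y,x)\}$ where the fluxes are positive, and zero elsewhere. By (2), $|\sigma_0|\le\delta\kappa$.

*Upper bound.* We combine the entropy production identity (see Schnakenberg, 1976) with a passage from drift to a Poincaré inequality, in the spirit of Bakry et al. (2008). Define

$$
\mathcal E(\phi)=\iint_{|x-y|\le rh}\{\phi(x)-\phi(y)\}^2F_0(x,y)\,dx\,dy .
$$

The stationary flux $\hat F(x,y)=\rho(x)F(x,y)$ has equal marginals. The function $b(x,y)=\log\rho(x)-\log\rho(y)$ is bounded by Theorem 2, so $\iint b\hat F=0$. Let $\Lambda$ be the logarithmic mean of $\hat F(x,y)$ and $\hat F(y,x)$, so that their difference is $\Lambda(b+\sigma_0)$. Symmetrizing gives $\iint\Lambda b(b+\sigma_0)=0$. The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz yields

$$
\iint\Lambda b^2\le\iint\Lambda\sigma_0^2\le\delta^2\iint\hat F\kappa^2\le C/k^2.
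$$

The logarithmic mean is also homogeneous and increasing in each argument, and $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$. With (2), these facts give $\Lambda b^2\ge2F_0\{\sqrt{\rho(x)}-\sqrt{\rho(y)}\}^2$ for $|x-y|\le rh$. Thus

$$
\mathcal E(\sqrt\rho)\le C/k^2. \tag{14}
$$

Take the cubes $Z_i$ of Section S3, with a possibly larger constant $R$. For $x\notin Z$ and $y\in G(x)$ we have $\pi(x)\le e^{-c_1R}\pi(y)$. For bounded $\phi$, average the inequality $\phi(x)^2\le2\{\phi(x)-\phi(y)\}^2+2\phi(y)^2$ over $y\in G(x)$, and integrate in $x$. This gives

$$
\int_{Z^c}\phi^2d\pi\le C\mathcal E(\phi)+Ce^{-c_1R}\int\phi^2d\pi,
$$

with $C$ independent of $R$. For large $R$ it follows that

$$
\int\phi^2d\pi\le C\mathcal E(\phi)+2\sum_i\int_{Z_i}\phi^2d\pi. \tag{15}
$$

Apply this to $\phi=\sqrt\rho-w$, where $w$ is the Lebesgue average of $\sqrt\rho$ over $Z_1$. On $Z_1$ the density $\pi$ varies by a bounded factor. Dividing each segment in $Z_1$ into a fixed number of parts of length at most $rh$, and changing variables as in Section S3, gives

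$$
\int_{Z_1}\phi^2d\pi\le C\pi(z_1)h^{-d}\iint_{Z_1\times Z_1}\{\phi(x)-\phi(y)\}^2dx\,dy\le C\mathcal E(\phi).
$$

For $i\ne1$, (6) gives $\pi(Z_i)\le Ce^{-cm}$. The last assertion of Theorem 2 gives $\phi^2\le C(m/k)^2e^{Cm/k}$. For large $k_0$, these cubes therefore contribute at most $C/k^2$.

By (14) and (15), $\sqrt\rho$ is within $C/k$ of $w$ in $L^2(\pi)$. It has norm one, so it is also within $C/k$ of $1$. Cauchy–Schwarz gives $\int|\rho-1|\,d\pi\le C/k$.

*Lower bound.* Let $H=\{V\le V(z_1)+1/m\}$. Since $\hat\pi P=\hat\pi$,

$$
2\|\hat\pi-\pi\|\ge\pi(H)-\pi P(H)=\iint_{H\times H^c}F(y,x)\big(e^{\sigma_0(x,y)}-1\big)\,dx\,dy. \tag{16}
$$

Use coordinates $x=z_1+hu$ and $y=z_1+hv$. By (6), $H$ is bounded in these coordinates. For $u\in H$, the flux $F(y,x)\,dx\,dy$ has density at most $Cq(v-u)$, and at least $c$ when $|v-u|\le r$.

Below, $o(1)$ denotes a quantity that is eventually smaller than any prescribed constant. Uniformly on bounded sets,

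$$
m\{V(x)-V(z_1)\}=\tfrac12u^\top\nabla^2U(\theta_*)u+o(1),\qquad
kE_*\xi^2\ge\tfrac12(v-u)^\top\Sigma(v-u)-o(1).
$$

Both follow from Taylor's formula and the strong law. The factor $1/2$ in the second allows for the finite population correction when $m\le n/2$.

Fix $0<\eta<1$. Pairs in (16) with $\Delta_-<\eta$ have $v$ in a bounded shell of volume at most $C\eta+o(1)$. On these pairs, $e^{\sigma_0}-1\ge-C/k$. For all other pairs, $\alpha(y,x)\le1$ implies

$$
e^{\sigma_0}\ge E_*\min(e^\eta,e^\xi)\ge1+\tfrac14E_*\xi^2-C_\eta|v-u|^4/k^2.
$$

Here we used (1) and the inequality $\min(e^\eta,e^t)\ge1+t+t^2/4-C_\eta t^4$. The latter holds for $|t|\le\eta$ by Taylor's formula, and for other $t$ by the choice of $C_\eta$.

Since $\Sigma\ne0$, the integral of $(v-u)^\top\Sigma(v-u)$ over $u\in H$, $v\notin H$, $|v-u|\le r$ is at least $c$. Thus (16) is at least

$$
\frac{c-C\eta-o(1)}{k}-\frac{C_\eta}{k^2}.
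$$

Choose $\eta$ small, and then $m_0$ and $k_0$ large. ∎
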